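# Adaptive Aggregation with a Discount-Free Convergence Rate for Chains of Bounded Transition Density

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We consider policy evaluation for finite Markov chains whose $k$-step transition probabilities are at most $N$ times a stationary distribution. We give a randomized two-group modification of the adaptive aggregation method of Bertsekas and Castañon. It reduces the span of the residual by a factor $\epsilon$ with an expected $O(kN^3\log(N/\epsilon))$ multiplications by the transition matrix. For given $k$ and $N$, the bound is independent of the discount factor, the number of states, and the strength of the coupling between classes of states. No such bound holds for Krylov subspace methods, for aggregation with at most $N-2$ fixed groups, or for the original adaptive method, which we show can diverge without its safeguards. With a diminishing stepsize, the new iteration converges almost surely on every finite discounted chain, without safeguards.**

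## I. Introduction

Consider a Markov chain with states $1,\dots,n$, transition matrix $P=[p_{ij}]$, cost vector $g$, and discount factor $\alpha\in(0,1)$. The policy evaluation step of policy iteration calls for the solution $J^*$ of

$$J=T(J),\qquad T(J)=g+\alpha PJ. \tag{1}$$

We measure the quality of an approximation $J$ by $F(r)$, where

$$r=T(J)-J,\qquad F(x)=\max_i x_i-\min_i x_i .$$

Successive approximation reduces $F(r)$ slowly when $\alpha$ is near 1 and the chain has several classes that communicate rarely or not at all.

For such problems, Bertsekas and Castañon [1] proposed sorting the states into $m$ groups by the size of their residuals and correcting $J$ by a constant on each group. The new residual is a sum of two terms, and their main estimate [1, Lemma 2] bounds the span of the first by $(2/m)F(r)$. The second vanishes when $P$ is block diagonal and the groups are unions of blocks, but it is not controlled in general. They therefore enforce convergence by safeguards that fall back on successive approximation. They leave open whether the safeguards are needed, and whether adaptive groups can be proved faster than fixed ones beyond such special cases.

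This paper gives a contraction estimate for the *entire* residual of a modified method, with no alignment hypothesis. It suffices that $P$ have a stationary distribution $\pi$ with

$$[P^k]_{ij}\le N\pi_j\qquad\text{for all } i,j. \tag{2}$$

Condition (2) bounds transition probabilities only from above. The chain may be nonreversible, periodic, reducible, or arbitrarily weakly coupled. For $K$ dense classes of comparable stationary mass, $N$ is of order $K$. The results are as follows.

1) Under (2), or the weaker Assumption 1 below, *two adaptive groups* give a mean square convergence rate of $1-c_0/N^3$ per iteration, where $c_0$ is an absolute constant. An iteration takes $5k$ multiplications by $P$ and $O(n)$ working storage. It uses neither $\pi$ nor the classes.

2) With a diminishing stepsize, the same iteration converges almost surely for every $P$ and $\alpha<1$, without safeguards. The original iteration can diverge even when (2) holds with $k=1$ and $N=2$.

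3) No bound depending only on $k$, $N$, and the accuracy holds for Krylov methods or for $N-2$ fixed groups. Methods that group states by residual need order $N$ multiplications in the worst case to reduce $F(r)$ by a factor of order $1/N$.

The constant we prove, $c_0=2\cdot10^{-9}$, is very conservative. In the aligned block diagonal case, the factor $2/m$ of [1] is far better for $m\ge3$. The gain here is a guarantee that is uniform over all chains satisfying (2). Exact arithmetic is assumed throughout.

Aggregation with prescribed groups or directions was analyzed by Chatelin and Miranker [2] and by Schweitzer, Puterman, and Kindle [3]. Later adaptive schemes include those of Chen *et al.* [4] and Forghieri *et al.* [5]. The analysis in [4] covers the control problem and gives convergence to a neighborhood of the solution, with an iteration bound that grows as $\alpha\to1$. Deflating $s$ eigenvalues gives the asymptotic rate $\alpha|\lambda_{s+1}|$ [6], so it requires a deflation vector for each slow mode.

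Momentum and anchoring methods, and lower bounds for methods confined to the span of their residuals, are treated in [7], [8]. Recent work obtains linear rates governed by a condition number of the Bellman equation [9], and query counts polylogarithmic in $1/(1-\alpha)$ given an accurate surrogate model [10]. Directed Laplacian solvers [11] need no hypothesis like (2), but they operate on the entries of $P$, and their bounds depend on $n$ and logarithmically on the conditioning. We know of no earlier bound on the number of multiplications by $P$ that depends only on $k$, $N$, and the accuracy.

Several ingredients are borrowed. Grouping by residual is due to [1]. Raising all variables in a set of high residual, and measuring progress by a quadratic function of the residual, parallels the market algorithm of Duan and Mehlhorn [12]. Random level sets are standard in proofs of Cheeger's inequality. The refinement of that inequality by Kwok *et al.* [13] suggested that a two-way cut can cope with many slow modes. Our regrouping step is one step of threshold dynamics [14]. Replacing discounting by restarts, and averaging iterates to remove periodicity, are classical devices.

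Section II states the hypothesis, and Section III describes the iteration. Sections IV and V establish its rate. Section VI treats average cost, and Section VII covers general $k$ and unknown $N$. Section VIII contains the comparisons with other methods.

## II. Error Bounds and the Density Assumption

Let $e$ be the vector of ones. Write $x\equiv x'$ if $x-x'$ is a multiple of $e$, and let $P(i,A)=\sum_{j\in A}p_{ij}$. Absolute values and inequalities of vectors are coordinatewise. Since $J^*-T(J)=\sum_{l\ge1}(\alpha P)^lr$, we have the MacQueen–Porteus bounds (see [1])

$$T(J)+\frac{\alpha\min_i r_i}{1-\alpha}\,e\le J^*\le T(J)+\frac{\alpha\max_i r_i}{1-\alpha}\,e .$$

Their width is proportional to $F(r)$, so residuals matter only up to multiples of $e$.

*Assumption 1 (with parameters $k,N$):* There are probability vectors $\nu$ and $\pi$ such that the stochastic matrix

$$M=\alpha^kP^k+(1-\alpha^k)e\nu^T$$

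satisfies $\pi^TM=\pi^T$ and $M_{ij}\le N\pi_j$ for all $i,j$.

Necessarily $N\ge1$. Condition (2) implies the assumption, with $\nu=\pi$. Taking $\nu=e/n$ shows that every discounted chain satisfies it with $\pi>0$ and $N=n/(1-\alpha)$. The interest lies in chains for which $N$ is much smaller.

*Example 1: Doubly stochastic chains.* One may take $N=n\max_{i,j}[P^k]_{ij}$.

*Example 2: Weakly coupled dense classes.* Partition the states into $K$ classes, and let $C(j)$ be the class of $j$. Suppose that, for some $R\ge1$, we have $p_{ij}\le Rp_{lj}$ for all $i,j$ and all $l\in C(j)$. Take $k=1$, any $\nu$, and a stationary distribution $\pi$ of $M$. Then

$$\pi_j\ge\sum_{l\in C(j)}\pi_lM_{lj}\ge\pi(C(j))M_{ij}/R,$$

so one may take $N=R/\min_C\pi(C)$.

In particular, suppose each state leaves its class with probability at most $1-\alpha$. Choosing $\nu(C)=1/K$ gives $\pi(C)\ge\alpha^2\pi(C)+(1-\alpha)/K$. Hence $N=2RK$ is admissible, whatever the pattern of coupling. For sparse classes, the same reasoning applies to $P^k$ and $\alpha^k$.

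*Example 3: Transient states.* Let $P$ have $K$ aperiodic ergodic classes and any number of transient states, and let $P^\infty=\lim_l P^l$. Choose $k$ so that $[P^k]_{ij}\le P^\infty_{ij}+(1-\alpha)/n$. For a given $P$, this $k$ grows at most logarithmically in $1/(1-\alpha)$.

Let $\xi$ be the average of the stationary distributions of the $K$ classes, and put $\nu=(\xi+e/n)/2$. Then $P^\infty_{ij}\le K\xi_j$. The formula $\pi^T=(1-\alpha^k)\nu^T(I-\alpha^kP^k)^{-1}$ gives both $2\pi_j\ge\xi_j+(1-\alpha)/n$ and $\pi_j\ge(1-\alpha^k)\nu_j$. Thus $N=2K+1$ is admissible.

We take $k=1$ until Section VII.

## III. Adaptive Choice of Two Aggregate Groups

The aggregation step of [1] divides the range of $r$ into $m$ equal intervals and groups the states accordingly. If the columns of $W$ are the indicators of the nonempty groups and $Q=(W^TW)^{-1}W^T$, it replaces $J$ by

$$J+W(I-\alpha QPW)^{-1}Qr. \tag{3}$$

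The size of this correction is set by *average* probabilities of moving between groups, and it can overshoot. Our iteration uses *maximal* probabilities, a random dividing point, and one round of regrouping. Given $J$ and a stepsize $\eta>0$, it proceeds as follows.

*Step 1 (Residual):* Compute $r=T(J)-J$ and $\sigma=F(Pr)$.

*Step 2 (Grouping):* Draw $\theta$ uniformly from $[\min_i(Pr)_i,\ \max_i(Pr)_i]$, and set

$$H=\{i\mid r_i>\theta\},\qquad G=\{i\mid P(i,H)>1/2\}.$$

The aggregate groups are $G$ and its complement $G^c$. Let $w$ be the indicator vector of $G$.

*Step 3 (Aggregate Correction):* Let $b=|w-Pw|$, so that $b_i$ is the probability of leaving the group of $i$ in one transition. Set

$$\beta=\alpha\big(1-\max_i b_i\big),\qquad Z=1-\alpha^2+\alpha^2\max_i(Pb)_i,\qquad y=\frac{\eta\sigma\beta}{Z}. \tag{4}$$

*Step 4 (Averaged Successive Approximation):* Replace $J$ by

$$J'=\tfrac12\big[J+T(J+2yw)\big]=J+\tfrac12r+\alpha yPw .$$

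The iteration multiplies $P$ by five vectors: $J$, $r$, the indicator of $H$, $w$, and $b$. Every step is accepted. The new residual is

$$r'=\tfrac12(r+\alpha Pr)-y(I-\alpha P)\alpha Pw. \tag{5}$$

## IV. Aggregation Error Estimates

In this section Assumption 1 holds, and $J$ and $\theta$ are fixed. Define

$$\langle x,x'\rangle=\sum_i\pi_ix_ix'_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad V(x)=\|x\|^2-(\pi^Tx)^2 .$$

The variance $V$ is unchanged by adding multiples of $e$, and $V(x)\le F(x)^2/4$. Put

$$a=|w-Mw|,\qquad q=Ma,\qquad c=\pi^Ta,\qquad d=M(w-Mw).$$

Under $M$, $a_i$ and $q_i$ are the probabilities of changing groups in the first and second transitions from $i$, respectively. The scalar $c$ is the stationary probability of a change. By stationarity, $\pi^Tq=c$ and $\pi^Td=0$.

*Lemma 1:* The following hold.

a) $a_i\le1-\beta$ and $|d_i|\le q_i\le\min\{Z,Nc\}$ for all $i$.

b) $Z\le2(1-\alpha)+Nc$.

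c) $r'\equiv\frac12(r+Mr)-yd$.

*Proof:* The definition of $M$ gives $\alpha b\le a\le\alpha b+(1-\alpha)e$. Hence $a_i\le1-\beta$. Since also $0\le a\le e$,

$$\alpha^2Pb\le q\le\alpha Pa+(1-\alpha)e\le\alpha^2Pb+(1-\alpha^2)e\le Ze .$$

Moreover $|d|\le Ma=q$, and $M_{ij}\le N\pi_j$ gives $q_i\le Nc$. This proves a). Part b) follows from $\alpha^2(Pb)_i\le q_i\le Nc$. Part c) follows from (5), because $\alpha Px\equiv Mx$ for every $x$ and $Me=e$. Q.E.D.

For Lemmas 2–5 we assume $\alpha\ge8/9$. Smaller discount factors will be handled directly. Let $X_0,X_1,\dots$ be the stationary chain with transition matrix $M$ and marginal distribution $\pi$. Set

$$D=E\big[(r(X_1)-r(X_0))^2\big],\qquad u=r-\theta e .$$

Jensen's inequality gives

$$\|Mr-r\|^2\le D,\qquad V\big(\tfrac12(r+Mr)\big)\le V(r)-D/4. \tag{6}$$

For the second inequality, note that the two vectors have the same mean and that $E[(r(X_0)+r(X_1))^2/4]=\|r\|^2-D/4$.

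Let $\Delta$ be the symmetric difference of $G$ and $H$, and define $\gamma_i\ge0$ by

$$\gamma_i^2=2\sum_jp_{ij}(r_j-r_i)^2 .$$

*Lemma 2:* We have $\|\gamma\|\le\frac32\sqrt D$, and $|u_i|\le\gamma_i$ for every $i\in\Delta$.

*Proof:* Since $\alpha p_{ij}\le M_{ij}$, we have $\|\gamma\|^2\le2D/\alpha\le9D/4$. If $i\in\Delta$, then with $P$-probability at least $1/2$ the successor $j$ of $i$ lies on the other side of the partition $\{H,H^c\}$. Each such $j$ has $|r_j-r_i|\ge|u_i|$. Q.E.D.

The next lemma is the central estimate. The scalar $y$ can be as large as order $1/c$, and $c$ may be arbitrarily small. Every error term must therefore be proportional to $q$.

*Lemma 3:*

$$\langle r,d\rangle\ge\frac\beta2\langle|u|,q\rangle-\frac{15}4\sqrt D\,\|q\| .$$

*Proof:* Put $U_l=u(X_l)$ and $S_l=2w(X_l)-1$, and let $\chi_l$ be the indicator of the event $S_l\ne S_{l+1}$. Then

$$d_i=E[S_1\chi_1\mid X_0=i],\qquad q_i=E[\chi_1\mid X_0=i].$$

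With $x^+$ and $x^-$ denoting positive and negative parts, define

$$A=E[(U_0S_1)^+\chi_1],\qquad B=E[(U_0S_1)^-\chi_1].$$

Since $\pi^Td=0$,

$$\langle r,d\rangle=\langle u,d\rangle=A-B,\qquad \langle|u|,q\rangle=A+B. \tag{7}$$

If $\chi_0=0$, then $(U_0S_1)^-=(U_0S_0)^-$. This vanishes unless $X_0\in\Delta$, so by Lemma 2 it is at most $\gamma(X_0)$. If $\chi_0=1$, then $(U_0S_1)^-=(U_0S_0)^+$. Therefore

$$B\le\langle\gamma,q\rangle+E[(U_0S_0)^+\chi_0\chi_1].$$

By stationarity, the last expectation equals

$$E[(U_1S_1)^+\chi_1\chi_2]\le E[(U_0S_1)^+\chi_1\chi_2]+E\big[|U_1-U_0|\,\chi_2\big].$$

Given $X_0,X_1,X_2$, the mean of $\chi_2$ is $a(X_2)\le1-\beta$. So the first term on the right is at most $(1-\beta)A$. Given $X_0,X_1$, the mean of $\chi_2$ is $q(X_1)$. So the second term is at most $\sqrt D\|q\|$ by the Cauchy–Schwarz inequality. Using Lemma 2 to bound $\langle\gamma,q\rangle$, we obtain

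$$B\le(1-\beta)A+\tfrac52\sqrt D\,\|q\| .$$

Since $0\le\beta\le1$, it follows that

$$(A-B)-\frac\beta2(A+B)=\Big(1-\frac\beta2\Big)A-\Big(1+\frac\beta2\Big)B\ge\frac{\beta^2}2A-\frac{15}4\sqrt D\,\|q\| .$$

Now use (7) and $A\ge0$. Q.E.D.

Let $z=yq$. By (4) and Lemma 1a),

$$0\le z_i\le\eta\sigma\beta\qquad\text{for all } i. \tag{8}$$

*Lemma 4:* We have $V(r')\le V(r)-D/8-\Gamma+\Lambda$, where

$$\Gamma=\frac\beta2\langle|u|,z\rangle\ge0,\qquad \Lambda=\eta\sigma\sum_i\pi_i\big(146\,\eta\sigma-|u_i|/2\big)^+ .$$

*Proof:* Let $v=\frac12(r+Mr)$. Lemma 3, (6), and $|d|\le q$ give

$$\langle v,d\rangle\ge\frac\beta2\langle|u|,q\rangle-\frac{17}4\sqrt D\,\|q\| .$$

By Lemma 1c) and $\pi^Td=0$,

$$\begin{aligned}V(r')&=V(v)-2y\langle v,d\rangle+y^2\|d\|^2\\ &\le V(r)-D/4-2\Gamma+\tfrac{17}2\sqrt D\,\|z\|+\|z\|^2\\ &\le V(r)-D/8-2\Gamma+146\|z\|^2 .\end{aligned}$$

The last step uses $\frac{17}2\sqrt D\|z\|\le D/8+\frac{289}2\|z\|^2$. Finally, (8) gives

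$$146\|z\|^2-\Gamma\le\sum_i\pi_iz_i\beta\big(146\,\eta\sigma-|u_i|/2\big)\le\Lambda .$$

Q.E.D.

## V. Rate of Convergence with Two Groups

If $D$ is large, Lemma 4 shows that successive approximation makes progress by itself. If $D$ is small, a random threshold makes the gain $\Gamma$ large, however rare the transitions between the groups.

*Lemma 5:* If $\sigma>0$ and $\sqrt D\le\sigma/(124N)$, then with probability at least $1/2$ over $\theta$,

$$\Gamma\ge\frac{\eta\sigma^2}{4032N^2}.$$

*Proof:* Let $\delta=\sigma/(16N)$. Call $\theta$ *good* if:

i) $G$ and $G^c$ are nonempty;

ii) $\pi(\Delta)\le1/(9N)$;

iii) $\pi(\{i:|u_i|<\delta\})\le1/(2N)$.

We first bound the probabilities that these conditions fail. Lemma 2 gives

$$(P\gamma)_i\le(N/\alpha)\pi^T\gamma\le2N\sqrt D .$$

If $G$ is empty, then $H\subset\Delta$, so $r\le\theta e+\gamma$ by Lemma 2. Multiplying by $P$ shows that $\theta$ is within $2N\sqrt D$ of $\max_i(Pr)_i$. Likewise, if $G^c$ is empty, then $r\ge\theta e-\gamma$, and $\theta$ is within $2N\sqrt D$ of $\min_i(Pr)_i$. Thus i) fails with probability at most $4N\sqrt D/\sigma$.

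By Lemma 2, state $i$ belongs to $\Delta$ with probability at most $2\gamma_i/\sigma$. The mean of $\pi(\Delta)$ is therefore at most $3\sqrt D/\sigma$. By Markov's inequality, ii) fails with probability at most $27N\sqrt D/\sigma$.

The mean of the left side of iii) is at most $2\delta/\sigma=1/(8N)$, so iii) fails with probability at most $1/4$. Altogether, $\theta$ is good with probability at least $3/4-31N\sqrt D/\sigma\ge1/2$.

Now let $\theta$ be good. For $i\in G$,

$$\alpha P(i,G)\ge\alpha P(i,H)-\alpha P(i,\Delta)\ge\tfrac49-N\pi(\Delta)\ge\tfrac13 .$$

The same argument applies to $i\in G^c$, using $H^c$. Hence $\beta\ge1/3$.

Each group is nonempty, and under $M$ each of its states remains in it with probability at least $1/3$. The density bound then shows that each group has $\pi$-mass at least $1/(3N)$. Consequently

$$c\ge(1-\alpha)\big[\pi(G)\nu(G^c)+\pi(G^c)\nu(G)\big]\ge\frac{1-\alpha}{3N},$$

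and Lemma 1b) gives

$$0<Z\le7Nc. \tag{9}$$

Since $\pi^Tq=c$ and $q_i\le Nc$, condition iii) gives $\langle|u|,q\rangle\ge\delta(c-c/2)=\delta c/2$. Thus

$$\Gamma=\frac{\beta^2\eta\sigma}{2Z}\langle|u|,q\rangle\ge\frac{\eta\sigma}{18\cdot7Nc}\cdot\frac{\sigma c}{32N}=\frac{\eta\sigma^2}{4032N^2}.$$

Q.E.D.

The cancellation of $c$ in the last line removes the dependence on the coupling and on the discount factor.

*Theorem 1:* Let Assumption 1 hold with $k=1$, and let $0<\eta\le10^{-5}/N$. Let $J_0,J_1,\dots$ be generated by Steps 1–4 from any $J_0$, and put $\hat J_t=T(J_t)$. Then, for all $t\ge0$,

$$E\Big[F\big(T(\hat J_t)-\hat J_t\big)^2\Big]\le N\Big(1-\frac{\eta}{5000N^2}\Big)^tF\big(T(J_0)-J_0\big)^2. \tag{10}$$

For $\eta=10^{-5}/N$, the factor per iteration is $1-2\cdot10^{-9}/N^3$.

*Proof:* Write $r^t=T(J_t)-J_t$. The residual of $\hat J_t$ is $\alpha Pr^t\equiv Mr^t$.

For every $\alpha$, Lemma 1 gives $|yd_i|\le\eta\sigma\le\eta F(r)$, and hence

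$$F(r')\le\Big(\frac{1+\alpha}2+2\eta\Big)F(r). \tag{11}$$

If $\alpha<8/9$, this factor is below $0.95$ and (10) follows.

Suppose $\alpha\ge8/9$, and let $E_\theta$ denote expectation over one threshold. We claim that

$$E_\theta V(r')\le V(r)-\frac D{16}-\frac{10^{-4}\eta\sigma^2}{N^2}. \tag{12}$$

For $\sigma=0$ this is immediate from Lemma 4. For $\sigma>0$ we have

$$\frac D{16}+E_\theta\Gamma\ge\frac{\eta\sigma^2}{8064N^2}.$$

Indeed, Lemma 5 gives this when $\sqrt D\le\sigma/(124N)$. Otherwise the term $D/16$ suffices, since $\eta\le10^{-5}$. Also,

$$E_\theta\Lambda\le\eta\int_{-\infty}^{\infty}\big(146\,\eta\sigma-|x|/2\big)^+dx=2\cdot146^2\eta^3\sigma^2\le\frac{5\cdot10^{-6}\eta\sigma^2}{N^2}.$$

As $1/8064-5\cdot10^{-6}>10^{-4}$, Lemma 4 yields (12).

By (6) and $F(Mr)\le\sigma$,

$$V(r)\le2V(Mr)+2\|r-Mr\|^2\le\sigma^2/2+2D .$$

Together with (12), this gives

$$E_\theta V(r')\le\Big(1-\frac\eta{5000N^2}\Big)V(r). \tag{13}$$

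Finally, for every state $i$, including those with $\pi_i=0$,

$$\big((Mr)_i-\pi^Tr\big)^2\le\sum_jM_{ij}(r_j-\pi^Tr)^2\le NV(r).$$

Hence $F(Mr^t)^2\le4NV(r^t)$. Iterating (13) and using $V(r^0)\le F(r^0)^2/4$ proves (10). Q.E.D.

## VI. Extension to the Average Cost Problem

Let $\alpha=1$, and suppose $P$ has a single ergodic class, possibly periodic, with stationary distribution $\pi$. For every $J$, the average cost $\pi^Tg$ equals $\pi^T(T(J)-J)$. It therefore lies between the smallest and largest residuals. Moreover, $J$ is a differential cost vector exactly when $F(T(J)-J)=0$.

Steps 1–4 remain meaningful if we set $y=0$ when $Z=0$.

*Theorem 2:* In this setting, suppose $p_{ij}\le N\pi_j$ for all $i,j$, and let $0<\eta\le10^{-5}/N$. Then (10) holds.

*Proof:* Take $M=P$. The condition $\alpha<1$ was used only to ensure $Z>0$. If $Z=0$, then $y=0$, and (8), (11), and Lemmas 1–4 remain valid. For a good threshold, both groups have positive $\pi$-mass, so both meet the ergodic class. Hence $Z\ge c>0$ and (9) holds. The rest of the proof is unchanged. Q.E.D.

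Thus the rate does not deteriorate as the chain approaches a reducible one, provided $N$ stays bounded.

## VII. Iterative Aggregation Algorithms

We return to $\alpha<1$. To allow $k>1$, apply Steps 1–4 to $T^k$, which has the form (1) with matrix $P^k$ and discount factor $\alpha^k$. The matrix $P^k$ is never formed. An unknown $N$ is handled by doubling.

*Theorem 3:* Let Assumption 1 hold with parameters $k,N$, and let $0<\epsilon\le1/2$. There is an algorithm that uses $k$, but not $N$, $\nu$, or $\pi$, and returns $J$ with

$$F(T(J)-J)\le\epsilon F(T(J_0)-J_0).$$

It needs $O(n)$ working storage and an expected $O(kN^3\log(N/\epsilon))$ multiplications by $P$. The implied constants are absolute.

*Proof:* For $L=1,2,4,\dots$, run the iteration for $T^k$ from $J_0$, with $\eta=10^{-5}/L$, for

$$t_L=\big\lceil5\cdot10^8L^3\ln(100L/\epsilon^2)\big\rceil$$

iterations. Let $\hat J=T^k(J_{t_L})$, and stop at the first run for which

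$$F(T^k(\hat J)-\hat J)\le\epsilon F(T^k(J_0)-J_0).$$

Once $L\ge N$, Assumption 1 holds with $L$ in place of $N$. By Theorem 1 and Markov's inequality, each such run fails with probability at most $1/100$, independently of the others. Since $t_{2L}\le16t_L$, the expected total number of iterations is $O(N^3\log(N/\epsilon))$. Each takes $5k$ multiplications by $P$.

Return $J=\frac1k\sum_{l=0}^{k-1}T^l(\hat J)$. Since $T$ is affine, $T(J)-J=(T^k(\hat J)-\hat J)/k$. Also,

$$T^k(J_0)-J_0=\sum_{l=0}^{k-1}(\alpha P)^l(T(J_0)-J_0)$$

has span at most $kF(T(J_0)-J_0)$. The result follows. Q.E.D.

For convergence alone, no restarts, tests, or structural hypotheses are required.

*Corollary 1:* Let $P$ be any stochastic matrix and let $\alpha<1$. Run Steps 1–4 with deterministic stepsizes $\eta_t>0$ such that $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Then $J_t\to J^*$ almost surely.

*Proof:* If $\alpha<8/9$, (11) gives $F(r^t)\to0$. Otherwise, use Assumption 1 with $\nu=e/n$, so that $\pi>0$. By (11), each $V(r^t)$ is a bounded random variable. By (13), the sequence $V(r^t)$ is eventually a nonnegative supermartingale, and its mean tends to zero. So it tends to zero almost surely, and so does $F(r^t)$.

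In both cases $y_t\le\eta_tF(r^t)/(1-\alpha^2)\to0$. Equation (5) gives $\|r^{t+1}\|_\infty\le\frac{1+\alpha}2\|r^t\|_\infty+2y_t$. Hence $r^t\to0$. Q.E.D.

## VIII. Comparison with Other Methods

All chains in this section satisfy (2) with $k=1$. We first show that the safeguards of [1] cannot simply be removed.

*Proposition 1:* For every $m\ge2$ and $l\ge1$, there is a six-state discounted chain with $N=2$ on which the method of [1] diverges if $l$ successive approximation steps precede each aggregation step (3). Divergence occurs from every initial vector with $r_1\ne r_2$.

*Proof:* Choose $0<\rho<\min\{1/m,1/(10l)\}$ and $1-\rho/3\le\alpha<1$. States 1 and 2 move to each other with probability $\rho$ and otherwise stay put. States 3 and 4 move to 1, and states 5 and 6 move to 2. Then (2) holds with $\pi=(\frac12,\frac12,0,0,0,0)^T$ and $N=2$.

Put $\lambda=1-2\rho$, $\mu=1-2\rho/3$, and $h=(r_1-r_2)/2$. A successive approximation step multiplies $h$ by $\alpha\lambda$, and after it

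$$r\equiv(h/\lambda)\,(\lambda,-\lambda,1,1,-1,-1)^T .$$

Since $\rho<1/m$, the nonempty groups are then $\{1,3,4\}$ and $\{2,5,6\}$. The matrix $QPW$ has eigenvector $(1,-1)^T$ with eigenvalue $\mu$, and $Qr\equiv(h\mu/\lambda)(1,-1)^T$. So step (3) multiplies $h$ by

$$1-\frac{\mu(1-\alpha\lambda)}{\lambda(1-\alpha\mu)}=\frac{\lambda-\mu}{\lambda(1-\alpha\mu)} .$$

This factor has modulus at least $4/3$, because $|\lambda-\mu|=4\rho/3$ and $1-\alpha\mu\le\rho$. On the other hand, $(\alpha\lambda)^l\ge1-7l\rho/3\ge23/30$. Each cycle therefore multiplies $|h|$ by at least $46/45$. Q.E.D.

The safeguards of [1] only insert more successive approximation steps. On this example the safeguarded method thus reduces $|h|$ no faster than $\alpha\lambda$ per step, a factor arbitrarily close to 1.

The next result extends the observation made in [1] for $P=I$. It allows the fixed groups to be chosen with full knowledge of $P$.

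*Proposition 2:* For every $m\ge1$ and $\rho\in(0,1)$, there is a positive symmetric $P$ with $N=m+2$ and the following property. For every $n\times m$ matrix $W$, there is a nonconstant $g$ such that $t$ successive approximation steps from $J=0$, interspersed with arbitrary corrections from the span of $e$ and the columns of $W$, leave

$$F(r)\ge\big(\alpha(1-\rho)\big)^tF(g).$$

*Proof:* Let $P=(1-\rho)P_0+\rho ee^T/n$, where $P_0$ has $m+2$ diagonal blocks of equal size, each with uniform transitions. By a dimension count, some nonzero $x$ is constant on each block and satisfies $x^Te=0$ and $x^TW=0$. Then $x^TP=(1-\rho)x^T$. So the corrections leave $x^Tr$ unchanged, while successive approximation multiplies it by $\alpha(1-\rho)$.

Take $g_i=\operatorname{sign}(x_i)$. Then $F(g)=2$ and $x^Tg=\sum_i|x_i|$. The claim follows from $x^Tr\le\frac12F(r)\sum_i|x_i|$. Q.E.D.

On these chains, the rate with $m$ fixed groups tends to 1 as $\alpha\to1$ and $\rho\to0$. The rate of Theorem 1, with two adaptive groups, does not.

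We next consider Krylov methods started at $J=0$. These include GMRES, Anderson mixing, momentum, and anchoring.

*Proposition 3:* Let $t\ge1$ and $0<1-\alpha\le(2t)^{-5t}$. There are a symmetric $P$ with $N=4$ and a vector $g$ such that

$$F(T(J)-J)>F(g)/4\qquad\text{for all } J\in\operatorname{span}\{e,g,Pg,\dots,P^{t-1}g\}.$$

*Proof:* Let $e,h_0,\dots,h_t$ be distinct columns of a Sylvester–Hadamard matrix of order $n_0\ge t+2$. They are orthogonal and have entries $\pm1$. Put $\lambda_j=j/t^2$ and

$$P_0=\frac1{n_0}\Big(ee^T+\sum_{j=0}^t\lambda_jh_jh_j^T\Big),\qquad x=e+\frac1{t+1}\sum_{j=0}^th_j .$$

Since $\sum_j\lambda_j\le1$, the matrix $P_0$ is stochastic with entries at most $2/n_0$. Take $P=\operatorname{diag}\{P_0,P_0\}$ and $g=(x,-x)$. Then $N=4$ is admissible and $F(g)\le4$.

For $J$ in the stated span, $T(J)-J\equiv f(P)g$, where $f$ is a polynomial of degree at most $t$ with $f(1/\alpha)=1$. If the conclusion fails, then $\|f(P_0)x\|_\infty\le1/2$. Taking inner products with $e$ and the $h_j$ gives

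$$|f(1)|\le1/2,\qquad |f(\lambda_j)|\le(t+1)/2 .$$

The nodes $\lambda_j$ lie in $[0,1]$ and are $t^{-2}$ apart. On $[1,2]$, the derivative of each Lagrange basis polynomial is therefore at most $t2^{t-1}t^{2t}$ in modulus. On that interval,

$$|f'|\le\tfrac12(t+1)^2\,t\,2^{t-1}t^{2t}\le(2t)^{5t}/16 .$$

Since $1/\alpha-1\le2(1-\alpha)$, we get $|f(1/\alpha)-f(1)|\le1/8$, a contradiction. Q.E.D.

With $N=4$, a Krylov method thus needs $\Omega(\log\tau/\log\log\tau)$ steps in the worst case to reduce $F(r)$ fourfold, where $\tau=1/(1-\alpha)$. The algorithm of Theorem 3 needs a bounded expected number.

Finally, we show that dependence on $N$ is unavoidable, by a locality argument of the kind used in [7], [8]. Call a method *coordinatewise* if it starts with $g$ and $e$ and forms each new vector in one of two ways. It may multiply an available vector by $P$. Or it may apply one function, the same at every state, to the coordinates of the available vectors at that state. The function may be random and may depend on all the problem data. Started at $J=0$, both our method and that of [1] are coordinatewise.

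*Proposition 4:* Let $N\ge3$ be an integer and let $\alpha^{N-1}\ge1/2$. There is a problem satisfying (2) on which every $J$ produced by a coordinatewise method with at most $N-3$ multiplications has $F(T(J)-J)\ge F(g)/(2N)>0$.

*Proof:* Let $P$ be the cycle $1\to2\to\cdots\to N\to1$, and let $g$ be the indicator of state $N$. By induction, after $t$ multiplications every available vector is constant on $\{1,\dots,N-1-t\}$. Hence $J(1)=J(2)$.

Subtracting a multiple of $e$ from $J$ does not change $F(r)$, so we may assume $J(1)=J(2)=0$. Then $r_1=0$, while telescoping gives $\sum_i\alpha^{i-1}r_i=\alpha^{N-1}\ge1/2$. Some $r_i$ is therefore at least $1/(2N)$. Q.E.D.

## IX. Conclusion

For chains of bounded transition density, two groups formed from the residual give a linear rate that does not depend on the discount factor, the number of states, or the weakness of the coupling. This establishes, for a modified method, a phenomenon observed experimentally in [1]: the number of groups can be much smaller than the number of slowly communicating classes. Proposition 1 shows that some modification is necessary.

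Three questions remain. The best exponent of $N$ for coordinatewise methods lies between 1 and 3 and is not determined here. Our stepsize restriction is conservative, and the practical behavior of larger stepsizes has not been tested. Finally, the proof uses the stationary distribution of a single policy, so it does not apply directly to the nonlinear dynamic programming equation.
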